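# Spare Neurons Orthogonalize the Layer Below: A Width Threshold for Deep Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ReLU extension of the unconstrained features model, the deepest features can collapse to an orthogonal frame while the features one level below do not. We ask what determines the geometry of that lower level. The objective does not: any class means with equal norms and pairwise non-acute angles are equally good. We show that entropy does. For $K$ classes and ReLU width $d$, we determine the zero-temperature behavior of the Gibbs measure around the collapsed solutions. With at most five spare neurons, the lower-level means are random vectors conditioned to be pairwise obtuse. With seven or more, and $K\ge3$, all spare neurons vanish in the limit, and their fluctuations make about $\min\{K,(d-K)/2\}$ of these means exactly orthogonal. For $K\geq4$, both levels collapse to orthogonal frames if and only if $d\ge 3K-1$. We also compute the exact learning coefficient of the collapsed solutions. For many classes, the lower-level Gram matrix approaches a normalized graph Laplacian, which moves from the simplex ETF to the orthogonal frame as the width grows.

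## 1. Introduction

Classifiers that are trained far beyond zero training error exhibit "neural collapse" (NC): the last-layer features of each class concentrate at one point, and these points form a simplex equiangular tight frame (ETF) aligned with the classifier (Papyan et al., 2020). The usual theoretical setting for NC is the unconstrained features model (UFM), in which the features are free variables (Mixon et al., 2020).

To study NC across depth, Tirer and Bruna (2022) added a layer to the bias-free UFM with MSE loss. If the added layer is linear, both levels of features collapse to orthogonal frames (OFs). If it is followed by a ReLU, their experiments show an OF at the deeper level and a different structure at the first level. They argued that this makes the ReLU model a better description of practical networks. Their theorem for this model does not describe the first level.

In this paper we ask: *what does the level below an orthogonally collapsed layer look like?* The collapsed solutions turn out to form a continuum with many inequivalent first-level geometries. We therefore look for the geometry of a *typical* parameter whose objective is close to that of collapse. The answer depends on the number of neurons that the network does not need.

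Our contributions are the following:

- We identify the collapsed solutions for any number of classes, and determine the excess objective around them up to constant factors.
- We compute the volume of the nearly collapsed parameters up to constant factors, which gives the exact learning coefficient.
- We determine the first-level geometry that is selected at low temperature, at every width $d>K$. This yields the threshold $d=3K-1$ for orthogonal collapse at both levels.
- We find the many-class limit of the selected geometry. When $d-K=o(K)$ it is the simplex ETF, although the model has neither a bias nor a cross-entropy loss.

## 2. Background and Related Work

Consider $K\ge2$ classes with $n$ samples each, and the objective

$$
f=\frac{1}{2Kn}\|W_2\sigma(W_1H_1)-I_K\otimes \mathbf 1_n^\top\|^2+\frac{\lambda_{W_2}}2\|W_2\|^2+\frac{\lambda_{W_1}}2\|W_1\|^2+\frac{\lambda_{H_1}}2\|H_1\|^2. \tag{1}
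$$

Here $\sigma$ is the entrywise ReLU, $W_2\in\mathbb R^{K\times d}$, $W_1\in\mathbb R^{d\times p}$ and $H_1\in\mathbb R^{p\times Kn}$. Norms and inner products without a subscript are Frobenius, and $\le$ between matrices is entrywise. Throughout, the regularization parameters are positive and

$$
m:=d-K\ge1,\qquad p>K,\qquad \lambda:=K(n\lambda_{W_2}\lambda_{W_1}\lambda_{H_1})^{1/3}\le \tfrac16 .
$$

We call $m$ the number of *spare neurons*. Tirer and Bruna (2022) take $p=d$, and their two experiments with (1) have $\lambda\approx0.074$ and $\lambda\approx0.054$.

**Definition 2.1 (Obtuse frame).** A matrix $U=[u_1,\dots,u_K]\in\mathbb R^{p\times K}$ with unit columns is an obtuse frame if its Gram matrix $G=U^\top U$ satisfies $G_{kl}\le0$ for all $k\ne l$.

Two examples are the OF, with $G=I_K$, and the simplex ETF, with $G=\frac K{K-1}(I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top)$.

**Definition 2.2 (Random obtuse frame).** For nonempty $S\subseteq[K]$, let $\pi_S$ be the law under which $(u_k)_{k\in S}$ is a uniformly random orthonormal system and the other columns are independent uniform unit vectors. Let $\nu_S$ be $\pi_S$ conditioned on $U$ being obtuse, and let $\nu_s$ be the average of $\nu_S$ over all $S$ of size $s$.

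Under $\nu_1$, almost surely no two columns are orthogonal. Under $\nu_K$, the frame is a uniformly random OF.

The minimizers of the plain UFM and of its deep linear extensions are well understood (Zhu et al., 2021; Zhou et al., 2022; Dang et al., 2023). For (1), Tirer and Bruna (2022) proved orthogonal collapse of the deeper level at global minimizers that satisfy a nuclear norm identity. Súkeník et al. (2023) removed this assumption for $K=2$, at any depth. They also found a one-parameter family of optimal first levels, which is the case $K=2$ of our Theorem 3.1. Súkeník et al. (2024) showed that low-rank solutions beat collapse in deeper models with enough classes. These works compare objective values, which cannot distinguish between the solutions studied here.

When the minimizers of a function form a nondegenerate manifold, Laplace's method gives the limit of its Gibbs measures (Hwang, 1980). Kobialka et al. (2026) and Rügamer (2026) study ReLU posteriors along the manifolds on which redundant neurons share a role, and Portilheiro et al. (2026) study entropic biases that arise from symmetries. Our solution set is singular. In this situation the relevant quantity is the learning coefficient (Watanabe, 2009; Lau et al., 2023). It is known, for example, for reduced rank regression (Aoyagi and Watanabe, 2005) and at several smooth critical points of a ReLU autoencoder with two hidden dimensions (Chen et al., 2023). We are not aware of such a computation for NC. The points that dominate in our problem lie on the kinks of the ReLU, so we estimate volumes directly.

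The idea that fluctuations can select ordered states from a degenerate family is known in physics as "order by disorder" (Villain et al., 1980). The competition between soft directions and constraints in Section 4 is analogous to the mode counting of Moessner and Chalker (1998).

## 3. The Collapsed Solutions

We first normalize the variables. Let $\beta$ be the largest solution in $(0,1)$ of $\beta(1-\beta)^3=\lambda^3$. Since $0.82\cdot0.18^3>6^{-3}$, we have $\beta>0.82$. Write $(W_2,W_1,H_1)=(c_2A,c_1W,c_0H)$, where the positive scalars $c_i$ satisfy

$$
K\lambda_{W_2}c_2^2=K\lambda_{W_1}c_1^2=Kn\lambda_{H_1}c_0^2=\beta(1-\beta).
$$

Then $c_0c_1c_2=\beta$. Let $H^{(i)}\in\mathbb R^{p\times K}$ contain the $i$-th sample of each class, let $\overline H=\frac1n\sum_iH^{(i)}$ be the matrix of first-level class means, and let $w_j^\top$ be the $j$-th row of $W$. Expanding the square in (1) gives

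$$
f=f^*+\frac{\beta(1-\beta)}{2K}E,\qquad f^*=\frac{(1-\beta)(1+2\beta)}2,\qquad E=\frac1n\sum_{i=1}^nE_1(A,W,H^{(i)}),
$$

where, with $\kappa=\beta/(1-\beta)$,

$$
E_1(A,W,H)=\kappa\|A\sigma(WH)-I\|^2-2\operatorname{Tr}(A\sigma(WH))+\|A\|^2+\|W\|^2+\|H\|^2-K. \tag{2}
$$

The next theorem shows that collapse at the deeper level only constrains the signs of the first-level inner products.

**Theorem 3.1.** *Among the parameters for which $\sigma(W_1H_1)=\overline H_2\otimes\mathbf 1_n^\top$ with $\overline H_2^\top\overline H_2$ a positive multiple of $I_K$, the minimum of $f$ is $f^*$. It is attained exactly when $(A,W,H)$ belongs to*

$$
\mathcal C=\big\{(X^\top,\;XU^\top,\;U\otimes\mathbf 1_n^\top):\ X\in\mathbb R^{d\times K}_{\ge0},\ X^\top X=I_K,\ U\text{ is an obtuse frame}\big\}.
$$

*Moreover, if $\Omega$ is the closed $r$-neighborhood of $\mathcal C$ and $r>0$ is small enough, then $f>f^*$ on $\Omega\setminus\mathcal C$.*

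*Proof.* See Appendix A. The main step bounds $E_1$ from above and below by multiples of an explicit sum of nonnegative terms. ∎

From now on we fix such an $\Omega$, small enough for the estimates of Appendix A to hold.

## 4. Selection of the First-Level Geometry

We consider the Gibbs measure of the collapsed basin,

$$
d\mu_T=Z_T^{-1}e^{-E/T}\,\mathbf 1_\Omega\,dA\,dW\,dH .
$$

Up to the unit of temperature, this is the measure with density proportional to $e^{-f/T}$ in the original variables. It is the standard equilibrium model for gradient descent with weak isotropic noise inside the basin. Define

$$
e(1)=m,\qquad e(s)=\frac{s(m+1-s)}2\quad(2\le s\le K). \tag{3}
$$

Let $e^*$ be the maximum of $e$ over $[K]$, and let $\mathcal M\subseteq[K]$ be the set of its maximizers.

### 4.1 The Volume of Nearly Collapsed Parameters

**Theorem 4.1.** *Let $D=dK+dp+nKp-K(p-1)$ and $\Lambda=(D-e^*)/2$. As $t\to0$ and $T\to0$,*

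$$
\operatorname{vol}(\Omega\cap\{E\le t\})\asymp t^{\Lambda},\qquad Z_T\asymp T^\Lambda .
$$

*That is, the learning coefficient of the basin is $\Lambda$, with no logarithmic correction.*

*Proof.* See Appendix B. A dyadic decomposition reduces the volume to a linear program, which we solve exactly. ∎

Let us explain the origin of (3) by counting configurations with $E\lesssim\epsilon^2$ at resolution $\epsilon$. A spare neuron can share the work for one class. Its amplitude is then free, so it has about $\epsilon^{-1}$ positions. Alternatively, it can respond weakly to $s$ classes at once. If the first-level means of these classes are orthogonal up to $\epsilon$, such a response costs nothing at second order. Each of the $s$ amplitudes can then reach $\sqrt\epsilon$, which gives $\epsilon^{-s/2}$ positions. The required orthogonality has probability about $\epsilon^{s(s-1)/2}$. This price is paid once, while all $m$ spare neurons benefit from it. The two options therefore have weights $\epsilon^{-e(1)}$ and $\epsilon^{-e(s)}$.

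### 4.2 The Zero-Temperature Limit

The following theorem is our main result.

**Theorem 4.2.** *There are weights $(q_s(T))_{s\in\mathcal M}$, which sum to one and stay bounded away from zero as $T\to0$, such that for every bounded continuous $\varphi$,*

$$
\mathbb E_{\mu_T}\,\varphi(\overline H)-\sum_{s\in\mathcal M}q_s(T)\int\varphi\,d\nu_s\;\xrightarrow[T\to0]{}\;0 .
$$

*In particular, $\overline H^\top\overline H\to I_K$ in probability if and only if*

$$
K\ge3\quad\text{and}\quad d\ge\max\{3K-1,\,10\}.
$$

*Furthermore, if $K\ge3$ and $m\ge7$, then in probability the $K$ largest norms $\|w_j\|$ tend to one and the other $m$ are $T^{1/4+o(1)}$.*

*Proof.* See Appendix C. The linear program identifies the orthogonal classes and the activation pattern. Given this pattern, the objective is invariant under independent rotations of groups of classes, and this determines the law. ∎

For $K\ge4$, the regimes are as follows.

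| Width | $\mathcal M$ | First-level class means |
|---|---|---|
| $K<d\le K+5$ | $\{1\}$ | strictly obtuse |
| $d=K+6$ | $\{1,3,4\}$ | three coexisting geometries |
| $K+7\le d\le 3K-2$ | the integer(s) nearest to $\frac{d-K+1}2$ | $s\in\mathcal M$ mutually orthogonal classes, all other pairs strictly obtuse |
| $d\ge3K-1$ | $\{K\}$ | orthogonal frame |

In the third regime, the symmetry between the classes is broken at random, and every two additional neurons orthogonalize one more class. For $K=2$ we have $\mathcal M=\{1\}$ at every width, so the effect is absent from binary classification.

**Discussion.** The experiments of Tirer and Bruna (2022) with (1) use $d=20$ and $K\in\{4,5\}$, which is above the threshold. The structural difference between the levels that they obtain with plain gradient descent is thus allowed by the objective but not required by it, and it disappears at low-temperature equilibrium. Below the threshold, the difference persists at equilibrium.

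**Remark on the scope of the result.** We neither assume nor claim that $\mathcal C$ is globally optimal. Whenever it is the set of global minimizers, coercivity of $f$ allows one to drop the restriction to $\Omega$. The theorem concerns equilibrium as $T\to0$ with the dimensions fixed. It makes no claim about equilibration times or minibatch noise.

## 5. The Limit of Many Classes

We now describe the selected frames for large $K$. We use the operator norm, in which the Gram matrices of the OF and the simplex ETF are at distance one for every $K$.

Consider the graph on $[K]$ that joins two distinct classes unless both belong to $S$. Let $v_k$ be the square root of the degree of $k$. The normalized Laplacian $\mathcal L_S$ of this graph has unit diagonal, entries $-1/(v_kv_l)$ on the edges, and zeros elsewhere.

**Theorem 5.1.** *Let $K\to\infty$ with $K<p=o(K^2)$ and $|S|/K\to\alpha\in[0,1)$. If $U\sim\nu_S$, then $\|U^\top U-\mathcal L_S\|_{\rm op}\to0$ in probability.*

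*Proof.* See Appendix D. We compare the rescaled inner products with independent exponential variables, and use log-concavity to pass to the operator norm. ∎

Take $p=d$, as in the original model, and let first $T\to0$ and then $K\to\infty$. If $d/K\to1$, then $\alpha=0$ and $\mathcal L_S$ is within $o(1)$ of $I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top$. Hence the first level approaches a *simplex ETF*, while the deeper level is an OF. If $d/K\to\delta\in(1,3)$, then $\alpha=(\delta-1)/2$. The Gram matrix then has one eigenvalue that tends to $0$ and one that tends to $1+\alpha$, and all the others tend to $1$. For $d\geq 3K-1$ it is exactly the identity.

## 6. Conclusion

We have shown that the objective of the ReLU extended UFM leaves the first-level geometry largely free, and that at low temperature this geometry is set by the number of spare neurons. Both classical structures of NC appear, the simplex ETF at small width and the OF at large width, without any change in the loss or the regularization.

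The condition $\lambda\le1/6$ is needed only for the constants in Lemma A.1, and we have not optimized it. Natural next steps are to find the equilibration time and to treat several ReLU layers.

## Appendix A. Proof of Theorem 3.1

In Appendices A–C, $c$ and $C$ denote positive constants that may depend on $K,n,d,p,\lambda,r$ and may change between occurrences.

### A.1 The collapsed set

Suppose that $\sigma(WH^{(i)})=tX$ for all $i$, where $t>0$, $X\ge0$ and $X^\top X=I$. Then $\langle X,WH^{(i)}\rangle=tK$, so

$$
\|W\|^2+\|H^{(i)}\|^2=2tK+\|W-XH^{(i)\top}\|^2 .
$$

Let $z_k=(AX)_{kk}$. Using $\|A\|^2\ge\|AX\|^2\ge\sum_kz_k^2$ and then the AM–GM inequality, we get

$$
2Kf\ge\sum_k\big[(\beta z_kt-1)^2+\beta(1-\beta)(z_k^2+2t)\big]\ge\sum_k\psi\big(|z_kt|^{1/3}\big),
$$

where $\psi(x)=(\beta x^3-1)^2+3\beta(1-\beta)x^2$. We have $\psi'(x)=6\beta x(\beta x^4-x+1-\beta)$. The last factor is convex, is positive at $0$, and vanishes at $1$ with positive slope. Hence the only local minima of $\psi$ on $[0,\infty)$ are $0$ and $1$. Since $\beta>1/2$, we have $\psi(1)=2f^*<1=\psi(0)$, and so $f\ge f^*$.

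Equality requires $z_k=t=1$, $A=X^\top$ and $W=XH^{(i)\top}$. Thus all the $H^{(i)}$ equal $U:=W^\top X$. The columns of $X$ have disjoint nonempty supports, so $\sigma(XU^\top U)=X$ holds exactly when $U$ is an obtuse frame. Conversely, every point of $\mathcal C$ attains equality.

### A.2 The objective near the collapsed set

First let $n=1$. Near the compact set $\mathcal C$, write $H=U\operatorname{diag}(\rho)$, where $U$ has unit columns and $\rho>0$. Define

$$
G=U^\top U,\qquad N=I-G,\qquad X=\sigma(WU),\qquad R=W-XU^\top .
$$

Let $\Delta\geq0$ be the off-diagonal part of $X^\top X$. Put $a_k=\rho_k^2-1$, $b_k=(X^\top X)_{kk}-1$, and

$$
\Psi=\|a\|^2+\|b\|^2+\|\Delta\|^2,\qquad \Phi=\|A^\top-X\|^2+\|R\|^2+\Psi+\sum_{k\ne l}|G_{kl}|\Delta_{kl}.
$$

**Lemma A.1.** *In a neighborhood of $\mathcal C$ we have $c\Phi\le E_1\le C\Phi$ and $\|\sigma(G-I)\|^2\le C\Phi$.*

*Proof.* The notation $o(\cdot)$ refers to the distance from $\mathcal C$ tending to zero. On $\mathcal C$, the matrix $N$ is entrywise nonnegative and $N\preceq I$, so $\|N\|_{\rm op}\le1$ by the Perron–Frobenius theorem. By compactness, $\|N\|_{\rm op}\le1+o(1)$ and $\Psi=o(1)$.

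*Step 1: a decomposition.* Let $Z=X\operatorname{diag}(\rho)=\sigma(WH)$. Completing the square in (2) gives

$$
E_1=F-\langle a,b\rangle+\Gamma,\qquad F=\kappa\|AZ-I\|^2+\|A^\top-Z\|^2,\qquad\Gamma=\|W\|^2-\|X\|^2 .
$$

Since $\langle WU,X\rangle=\|X\|^2$, expanding $\|R\|^2$ shows that

$$
\Gamma=\|R\|^2+\langle N,\Delta\rangle. \tag{4}
$$

Also $\|Z-X\|\le C\|a\|$ and $\|Z^\top Z-I\|^2=\|a+b\|^2+\|\Delta\|^2+o(\Psi)$. These facts give $E_1\le C\Phi$.

For the lower bound, write $Z^\top Z-I=(AZ-I)-(A-Z^\top)Z$. By the Cauchy–Schwarz inequality,

$$
\|Z^\top Z-I\|^2\le(\kappa^{-1}+\|Z\|_{\rm op}^2)F=(\beta^{-1}+o(1))F .
$$

Since $\beta>0.82$ and $0.82(x+y)^2-xy\ge\frac12(x^2+y^2)$, it follows that

$$
E_1\ge cF+\tfrac12(\|a\|^2+\|b\|^2)+0.82\|\Delta\|^2+\Gamma-o(\Psi). \tag{5}
$$

*Step 2: controlling acute angles.* Assign each neuron $j$ to a class $k$ that maximizes $X_{jk}$. Let $x_k'$ be the $k$-th column of $X$, with zeros in place of the neurons not assigned to $k$. A deleted entry satisfies $X_{jk}^2\le\max_l\Delta_{kl}$, so $\|x_k'\|=1+o(1)$.

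Let $\hat X\ge0$ have columns $x_k'/\|x_k'\|^2$. They have disjoint supports, so $Q:=\hat X^\top R$ satisfies $\|Q\|\le(1+o(1))\|R\|$. Moreover, $\hat X^\top X=I+B$, where $B\ge0$ has zero diagonal and

$$
B+B^\top\le(1+o(1))\Delta. \tag{6}
$$

We have $RU-XN=WU-X\le0$. Multiplying by $\hat X^\top$ gives the entrywise inequality

$$
-N\le BN-QU. \tag{7}
$$

In particular, $\|\sigma(-N)\|\le C(\|\Delta\|+\|R\|)$, which proves the second claim of the lemma. Substituting $N=|N|-2\sigma(-N)$ in (4), where $|N|$ is the entrywise absolute value, we also get

$$
\Gamma\ge\tfrac12\|R\|^2+\langle|N|,\Delta\rangle-C\|\Delta\|^2. \tag{8}
$$

*Step 3: a better constant.* Take the inner product of (7) with $\Delta\ge0$, and use $-\langle Q,\Delta U^\top\rangle\le\|Q\|^2+\frac14\|\Delta U^\top\|^2$. This gives

$$
-\langle N,\Delta\rangle\le\|Q\|^2+\tfrac14\|\Delta\|^2+\big\langle(B-\tfrac14\Delta)N,\Delta\big\rangle .
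$$

On the triangle $x,y\ge0$, $x+y\le1$, the convex function $(x-\frac14)^2+(y-\frac14)^2$ is at most $\frac{10}{16}$. Applying this to each pair of classes in (6) yields $\|B-\frac14\Delta\|^2\le(\frac5{16}+o(1))\|\Delta\|^2$. Since $(1+\sqrt5)/4<0.81$, equation (4) implies

$$
\Gamma\ge-0.81\|\Delta\|^2-o(\|R\|^2). \tag{9}
$$

A convex combination of (8) and (9), with a small fixed weight on (8), gives

$$
\Gamma\ge c\|R\|^2+c\langle|N|,\Delta\rangle-0.815\|\Delta\|^2 .
$$

Substituting this in (5) and using $\|A^\top-X\|^2\le2F+C\|a\|^2$, we obtain $E_1\ge c\Phi$. ∎

Now let $n$ be arbitrary. Choose $r$ so that the lemma applies to every $(A,W,H^{(i)})$ when $(A,W,H)\in\Omega$. Each term $E_1$ is then nonnegative, so $E\le\epsilon^2$ implies that each term is at most $n\epsilon^2$. For each $i$, the lemma gives $H^{(i)}=(AW)^\top+O(\epsilon)$.

From here on, $U,G,X$ are defined from $H^{(1)}$. We have shown that on $\Omega\cap\{E\le\epsilon^2\}$,

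$$
\begin{gathered}
\|A^\top-X\|,\quad\|W-XU^\top\|,\quad\|X^\top X-I\|,\quad\max_i\|H^{(i)}-U\|\ \le\ C\epsilon,\\
G_{kl}\le C\epsilon,\qquad(\epsilon+|G_{kl}|)X_{jk}X_{jl}\le C\epsilon^2\qquad\text{for all } j \text{ and } k\ne l .
\end{gathered} \tag{10}
$$

Taking $\epsilon=0$ shows that $E$ vanishes in $\Omega$ only on $\mathcal C$. This completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of Theorem 4.1

We use the classical density of a spherical Gram matrix. Under $\pi_S$, the entries $G_{kl}$ with $k<l$ and $\{k,l\}\not\subseteq S$ have joint density proportional to

$$
\det(G)^{(p-K-1)/2}\,\mathbf 1_{G\succ0}. \tag{11}
$$

Indeed, expose the vectors outside $S$ one at a time. Given $j$ vectors with Gram matrix $G_j$, the inner products with the next vector have density equal to a constant times $\det(G_{j+1})^{(p-j-2)/2}/\det(G_j)^{(p-j-1)/2}$. The product of these densities telescopes. The case $|S|=1$ corresponds to independent uniform vectors. Since $p>K$, the density is bounded.

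### B.1 A linear program

For subsets $S_1,\dots,S_m$ of $[K]$, consider the polytope of points $(\xi,\gamma)$ with coordinates $\xi_{jk}\in[0,1]$ for $k\in S_j$ and $\gamma_{kl}\in[0,1]$ for unordered pairs in $[K]$, subject to

$$
\xi_{jk}+\xi_{jl}\le\gamma_{kl}\qquad\text{for distinct }k,l\in S_j. \tag{12}
$$

Let $\phi=\sum_{j,k}\xi_{jk}-\sum_{k<l}\gamma_{kl}$.

**Lemma B.1.** *The maximum of $\phi$ over all these polytopes is $e^*$. The maximizers are exactly the following:*

1. *If $1\in\mathcal M$: every $S_j$ is a singleton, $\xi\equiv1$ and $\gamma\equiv0$.*
2. *For each $S$ with $|S|\in\mathcal M\setminus\{1\}$: every $S_j$ equals $S$, $\xi\equiv\frac12$, and $\gamma$ is the indicator of the pairs contained in $S$.*

*Proof.* Let $s_j=|S_j|$ and $\xi_j=\sum_k\xi_{jk}$. Summing (12) over the pairs in $S_j$ gives

$$
(s_j-1)\xi_j\le\sum_{\{k,l\}\subseteq S_j}\gamma_{kl}\le\min\Big\{\sum_{k<l}\gamma_{kl},\ \binom{s_j}2\Big\}.
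$$

Averaging over $j$, we get $\phi\le\frac1m\sum_j(m+1-s_j)\xi_j$. We also have $\xi_j\le1$ if $s_j=1$, and $\xi_j\le s_j/2$ if $s_j\ge2$. Hence each summand is either nonpositive or at most $e(s_j)$. Since $e^*\ge m>0$, it follows that $\phi\le e^*$.

Equality forces, for every $j$, that $s_j\in\mathcal M$, that $\xi_j$ attains its upper bound, and that $\gamma$ is the indicator of the pairs in $S_j$. Note that $2\notin\mathcal M$, because $e(2)=m-1$. So either all the $S_j$ are singletons, or they all equal one set $S$ with $|S|\ge3$. In the latter case, $\xi_{jk}+\xi_{jl}=1$ for all pairs in $S$, which gives $\xi\equiv\frac12$. Direct substitution shows that the listed points attain $e^*$. ∎

### B.2 The upper bound

Let $\epsilon$ be small, put $\ell=\log_2(1/\epsilon)$, and consider a point of $\Omega\cap\{E\le\epsilon^2\}$. For each class $k$, call the first neuron $j$ that maximizes $X_{jk}$ its *leader*. By (10), this entry is at least $1/(2\sqrt d)$, and the other entries of its row are $O(\epsilon)$. The leaders are therefore distinct. For the remaining $m$ neurons, and for all pairs of classes, record

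$$
S_j=\{k:X_{jk}\ge\epsilon\},\qquad t_{jk}=\Big\lfloor\log_2\frac{X_{jk}}\epsilon\Big\rfloor\ \ (k\in S_j),\qquad g_{kl}=\Big\lfloor\log_2\frac1{\max\{|G_{kl}|,\epsilon\}}\Big\rfloor .
$$

A *cell* is the set of points with given leaders and given records.

Within a cell, the possible matrices $X$ can be covered by $C2^{\sum t_{jk}}$ balls of radius $C\epsilon$. To see this, round the rows of the non-leaders to multiples of $\epsilon$. The large entry of each leader is then determined up to $O(\epsilon)$ by the condition $\|X^\top X-I\|\le C\epsilon$.

Use polar coordinates for the columns of $H^{(1)}$. Given $U$ and one of these balls, (10) confines the other $D$ coordinates to a ball of radius $C\epsilon$. By (11), the set of $U$ with $|G_{kl}|\le2^{-g_{kl}}$ for all pairs has measure at most $C2^{-\sum g_{kl}}$. Thus the cell has volume at most $C\epsilon^D2^{\sum t_{jk}-\sum g_{kl}}$.

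By (10), there is an integer $C_0$ such that $t_{jk}\le\ell+C_0$, and $t_{jk}+t_{jl}\le g_{kl}+C_0$ for distinct $k,l\in S_j$. The *profile* of the cell,

$$
\xi_{jk}=\max\{t_{jk}-C_0,0\}/\ell,\qquad\gamma_{kl}=g_{kl}/\ell,
$$

therefore lies in the polytope of Lemma B.1, and the cell has volume at most $C\epsilon^{D-\phi(\xi,\gamma)}$. The profiles lie on a lattice of mesh $1/\ell$, and each profile arises from at most $C$ cells. In particular, there are at most $C\ell^C$ cells.

On a polytope that contains none of the maximizers of Lemma B.1, we have $\phi\le e^*-c$. Each of the other polytopes contains exactly one maximizer $z^*$. Writing a point $z$ as a convex combination of vertices shows that $\phi(z)\le e^*-c\|z-z^*\|_\infty$ there. The sum of $2^{-c\ell\|z-z^*\|_\infty}$ over the lattice is bounded uniformly in $\ell$. Summing over the cells gives

$$
\operatorname{vol}(\Omega\cap\{E\le\epsilon^2\})\le C\epsilon^{D-e^*}=C\epsilon^{2\Lambda}.
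$$

Call a cell *$\eta$-typical* if its polytope contains a maximizer $z^*$ and its profile is within $\eta$ of $z^*$ in the sup norm. The same estimates show that for each $\eta>0$,

$$
\text{the cells that are not }\eta\text{-typical have total volume at most }C_\eta\,\epsilon^{2\Lambda+c_\eta},\quad c_\eta>0. \tag{13}
$$

### B.3 The lower bound

Fix $S$ with $|S|=s\in\mathcal M$. Let $\zeta=1/(4\sqrt d)$ if $s=1$, and $\zeta=\sqrt\epsilon$ otherwise. Choose $U$ with

$$
G_{kl}\in[-\epsilon,0]\ \text{ for pairs in }S,\qquad G_{kl}\in\Big[-\frac1{2K},-\frac1{4K}\Big]\ \text{ for all other pairs}. \tag{14}
$$

Such matrices satisfy $G\succeq\frac12I$. By (11), these $U$ have measure at least $c\epsilon^{s(s-1)/2}$.

Next choose $X^0\in\mathbb R^{d\times K}$ as follows. Its last $m$ rows vanish outside $S$, and their entries in $S$ are multiples of $4\epsilon$ in $[\zeta,2\zeta]$. Its first $K$ rows form the positive diagonal matrix that makes all columns unit vectors. There are at least $c(\zeta/\epsilon)^{ms}$ choices.

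Finally, let $A$, $W$, the column norms of $H^{(1)}$, and the matrices $H^{(i)}$ with $i\geq2$ range within distance $\epsilon$ of $X^{0\top}$, $X^0U^\top$, $1$ and $U$, respectively. For fixed $U$, distinct choices of $X^0$ give disjoint ranges of $W$, because $G\succeq\frac12I$. The resulting set has volume at least

$$
c\,\epsilon^{D+s(s-1)/2}(\zeta/\epsilon)^{ms}=c\,\epsilon^{D-e(s)}=c\,\epsilon^{2\Lambda}.
$$

Its limit points as $\epsilon\to0$ belong to $\mathcal C$, so it is contained in $\Omega$ for small $\epsilon$.

On this set, $WH^{(i)}=X^0G+O(\epsilon)$ for every $i$. In row $k\le K$, the entry in column $l\ne k$ is negative unless $\{k,l\}\subseteq S$. In the last $m$ rows, the entries outside $S$ are at most $-\zeta/(4K)+O(\epsilon)<0$. Hence, for every $i$, the quantities of Lemma A.1 satisfy $X=X^0+O(\epsilon)$, and $\Delta_{kl}=0$ unless $\{k,l\}\subseteq S$. For pairs in $S$, both $\Delta_{kl}$ and $G_{kl}$ are $O(\epsilon)$. The lemma gives $E\le C\epsilon^2$.

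This proves that $V(t):=\operatorname{vol}(\Omega\cap\{E\le t\})\asymp t^\Lambda$ for small $t$. Since $\Omega$ is bounded and $\Lambda>0$, the upper bound holds for all $t$. Therefore $Z_T=\int_0^\infty e^{-x}V(Tx)\,dx\asymp T^\Lambda$. ∎

## Appendix C. Proof of Theorem 4.2

Set $\epsilon=T^{1/2}\log(1/T)$. By Theorem 4.1,

$$
\mu_T(E>\epsilon^2)\le CT^{-\Lambda}e^{-\log^2(1/T)}\to0 .
$$

Together with (13), this shows that for every $\eta>0$, the $\eta$-typical cells have total probability tending to one.

*Step 1: the activation pattern.* Consider the partitions of $[K]$ into a block $S$ with $|S|\in\mathcal M$ and singletons. A *pattern* $\tau$ consists of such a partition and an assignment of a block $\tau(j)$ to each neuron $j$. Put $\tilde X_{jk}=\sigma(w_j^\top u_k)$ if $k\in\tau(j)$, and $\tilde X_{jk}=0$ otherwise.

Let $\mathcal I_\tau$ be the set of parameters, not necessarily in $\Omega$, for which:

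- $\|A^\top-\tilde X\|$, $\|W-\tilde XU^\top\|$, $\|\tilde X^\top\tilde X-I\|$ and $\max_i\|H^{(i)}-U\|$ are at most $T^{0.4}$;
- $|G_{kl}|\le T^{0.4}$ for distinct $k,l$ in the same block;
- every row of $\tilde X$ has sum at least $T^{0.3}$.

Let $\mathcal O_\tau$ be the event that $G_{kl}\le-T^{0.05}$ whenever $k,l$ are in different blocks, and let $\mathcal E_\tau=\mathcal I_\tau\cap\mathcal O_\tau$.

For small $T$, every $0.01$-typical cell lies in some $\mathcal E_\tau$. Indeed, take the partition given by the corresponding maximizer in Lemma B.1. Assign each leader to the block of its class, and each other neuron $j$ to $S_j$. Then $\tilde X=X+O(\epsilon)$, so the first condition follows from (10). The profile gives $|G_{kl}|\le\epsilon^{0.99}$ within a block, and $X_{jk}\ge\epsilon^{0.51}$ for $k\in S_j$. These imply the other two conditions. Across blocks, the profile gives $|G_{kl}|\ge\epsilon^{0.01}/2$, and the bound $G_{kl}\le C\epsilon$ forces the negative sign.

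For small $T$ we also have $\mathcal E_\tau\subseteq\Omega$, since these sets are uniformly bounded and their limit points belong to $\mathcal C$. On $\mathcal E_\tau$, for $l\notin\tau(j)$ and every $i$,

$$
(WH^{(i)})_{jl}\le\sum_k\tilde X_{jk}G_{kl}+CT^{0.4}\le-T^{0.35}+CT^{0.4}<0. \tag{15}
$$

So on $\mathcal E_\tau$, the matrix $G$ determines the partition, and the active entries determine the assignment. The events $\mathcal E_\tau$ are therefore disjoint, and their total probability tends to one.

*Step 2: averaging over rotations.* By (15), on $\mathcal E_\tau$ the function $E$ agrees with the function $E_\tau$ obtained by setting the output of each neuron $j$ to zero on all classes outside $\tau(j)$.

Let $\omega$ consist of one orthogonal $p\times p$ matrix for each block, acting on the features of the classes in that block and on the $w_j$ assigned to it. This action preserves Lebesgue measure, the set $\mathcal I_\tau$ and the function $E_\tau$. Averaging over Haar measure gives

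$$
\int_{\mathcal E_\tau}\varphi(U)e^{-E/T}=\int_{\mathcal I_\tau}\Big[\int\varphi(\omega U)\,\mathbf 1_{\mathcal O_\tau}(\omega U)\,d\omega\Big]e^{-E_\tau/T}.
$$

On $\mathcal I_\tau$, the vectors $(u_k)_{k\in S}$ are within $CT^{0.4}$ of an orthonormal system. Hence $\omega U$ can be coupled with a sample from $\pi_S$ at distance at most $CT^{0.4}$. Under $\pi_S$, the inner products across blocks are almost surely nonzero. The bracket therefore converges, uniformly on $\mathcal I_\tau$, to

$$
\pi_S(U\text{ is obtuse})\int\varphi\,d\nu_S,
$$

and the first factor is positive by (11). Dividing by the same identity for $\varphi\equiv1$ gives $\mathbb E_{\mu_T}[\varphi(U)\mid\mathcal E_\tau]\to\int\varphi\,d\nu_S$. On $\mathcal E_\tau$ we may replace $U$ by $\overline H$, since $\|\overline H-U\|\le T^{0.4}$.

*Step 3: the weights.* Let $q_s(T)$ be the total probability of the events $\mathcal E_\tau$ whose largest block has size $s$, normalized so that these numbers sum to one. Sets $S$ of equal size receive equal mass, by symmetry between the classes. This proves the limit formula.

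The set constructed in Appendix B.3, with $\sqrt T$ in place of $\epsilon$, has $\mu_T$-probability at least $c$. By (14), it meets only those events $\mathcal E_\tau$ whose partition is given by its own $S$. Hence $\liminf q_s(T)>0$ for every $s\in\mathcal M$.

*Step 4: the thresholds.* For $s<K$ we have $G\ne I$ almost surely under $\nu_s$. Thus $\overline H^\top\overline H\to I$ if and only if $\mathcal M=\{K\}$. From (3):

- If $K=2$ or $m\le5$, then $\mathcal M=\{1\}$.
- If $m=6$, then $\mathcal M=\{1,3,4\}\cap[K]$.
- If $K\ge3$ and $m\ge7$, then $e(3)>e(1)$, and $\mathcal M$ consists of the elements of $\{3,\dots,K\}$ nearest to $(m+1)/2$.

So $\mathcal M=\{K\}$ exactly when $K\ge3$ and $m\ge\max\{2K-1,7\}$, which is the stated condition on $d$.

Finally, let $K\geq3$ and $m\ge7$. On an $\eta$-typical cell with $\eta<1/2$, every non-leader has $S_j=S$ and $\epsilon^{1/2+\eta}\le X_{jk}\le C\epsilon^{1/2-\eta}$ for $k\in S$. By (10), $\|w_j\|$ satisfies the same bounds, and the leaders have norms $1+o(1)$. Since $\eta$ can be arbitrarily small, the last claim follows. ∎

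## Appendix D. Proof of Theorem 5.1

Here the constants do not depend on $K$ or $p$. Let $s=|S|$, and let $M\asymp K^2$ be the number of edges of the graph. All the degrees $v_k^2$ are of order $K$. Put $N=I-G$, and define $y_{kl}=v_kv_lN_{kl}$ on the edges.

By (11), the density of $y$ under $\nu_S$ is proportional to $\det(I-N)^{(p-K-1)/2}$ on the convex set $\mathcal K=\{y\ge0,\ N\prec I\}$. This density is log-concave. On $\mathcal K$ we have $\det(I-N)\le1$ by Hadamard's inequality, and $v^\top Nv\le\|v\|^2$ gives

$$
\sum_{\text{edges}}y_{kl}\le M. \tag{16}
$$

*Step 1: comparison with independent variables.* Let $\mathbb P_0$ be the law of $M$ independent exponential variables with mean one. We claim that, uniformly over events $\mathcal B$,

$$
\nu_S(y\in\mathcal B)\le e^{o(K^2)}\,\mathbb P_0(\mathcal B). \tag{17}
$$

By (16), the unnormalized mass of $\mathcal B$ is at most $e^M\mathbb P_0(\mathcal B)$.

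To bound the normalizing constant from below, fix a small $\eta>0$ and draw the $y_{kl}$ independently from the exponential law with mean $1-2\eta$. With probability tending to one,

$$
\sum_ly_{kl}\le(1-\eta)v_k^2\ \text{ for all }k,\qquad\sum_{\text{edges}}y_{kl}\ge(1-3\eta)M,\qquad\sum_{\text{edges}}y_{kl}^2\le3M .
$$

The first condition says that $Nv\le(1-\eta)v$. Hence $\|N\|_{\rm op}\le1-\eta$ and $y\in\mathcal K$. The third condition gives $\|N\|^2\le C$. Since $\operatorname{Tr}N=0$ and $\log(1-x)\ge-x-x^2/\eta$ for $x\le1-\eta$, we obtain $\det(I-N)\ge e^{-C/\eta}$.

By the second condition, the sampling density on this event is at most $e^{-M+C\eta M}$. The event thus has volume at least $\frac12e^{M-C\eta M}$, and the normalizing constant is at least $\frac12e^{M-C\eta M-Cp/\eta}$. Since $p=o(K^2)$ and $\eta$ is arbitrary, (17) follows.

*Step 2: convergence in a weak norm.* Let $\Xi=K(\mathcal L_S-G)$. Its entries are $(y_{kl}-1)K/(v_kv_l)$ on the edges and zero elsewhere, and the factors $K/(v_kv_l)$ are bounded. Write

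$$
\|\Xi\|_{\infty\to1}=\max_{x,x'\in\{\pm1\}^K}x^\top\Xi x' .
$$

Bernstein's inequality and a union bound give $\mathbb P_0(\|\Xi\|_{\infty\to1}>\eta K^2)\le4^Ke^{-c_\eta K^2}$ for each $\eta>0$. By (17), $\|\Xi\|_{\infty\to1}/K^2\to0$ in $\nu_S$-probability.

*Step 3: the operator norm.* Riesz–Thorin interpolation between $\ell_\infty\to\ell_1$ and $\ell_{4/3}\to\ell_4$ gives, for any matrix $\Xi$,

$$
\|\Xi\|_{\rm op}\le C\,\|\Xi\|_{\infty\to1}^{1/3}\Big(\sum_{k,l}\Xi_{kl}^4\Big)^{1/6}. \tag{18}
$$

We use two standard facts: marginals of a log-concave density are log-concave, and a nonnegative log-concave random variable $y$ satisfies $\mathbb Ey^j\le C_j(\mathbb Ey)^j$.

There are two types of edges, those inside $S^c$ and those between $S$ and $S^c$. Edges of the same type have the same marginal law. By (16), any type with at least $cK^2$ edges satisfies $\mathbb Ey_{kl}\le C$, and hence $\mathbb E\,\Xi_{kl}^4\le C$. If $\alpha>0$, this applies to both types. Step 2, Markov's inequality and (18) then give $\|\Xi\|_{\rm op}/K\to0$ in probability, as required.

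If $\alpha=0$, the same argument proves convergence on the block $S^c\times S^c$. The two matrices agree on $S\times S$, so it remains to treat $S\times S^c$. The corresponding block of $\mathcal L_S$ has squared Frobenius norm $s/(K-1)\to0$.

Let $z=\mathbf 1_{S^c}/\sqrt{K-s}$. The convergence on $S^c\times S^c$ gives $z^\top Gz\to0$ in probability. An obtuse frame satisfies $0\preceq G\preceq2I$, so $\mathbb E\|Gz\|^2\le2\,\mathbb E[z^\top Gz]\to0$. Let $\bar N$ be the common mean of $N_{kl}$ for $k\in S$ and $l\notin S$. Jensen's inequality, applied to the coordinates of $Gz$ in $S$, gives $s(K-s)\bar N^2\le\mathbb E\|Gz\|^2$. By the moment comparison above,

$$
\mathbb E\|G_{S,S^c}\|^2\le C\,s(K-s)\bar N^2\to0 .
$$

This completes the proof. ∎
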